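# Identification of Lévy Models and Random Walks Through a Bounded Window

Claude

*Autonomous unpublished manuscript*

**Abstract:** Sieve estimators of a Lévy density on a bounded window $D$ use only the increments that fall in $D$. We ask what such increments, taken over all multiples of a fixed sampling step, reveal about the rest of the model. More generally, is a probability law determined by the restrictions of its convolution powers to $D$? We consider laws that charge both half-lines, have a nonsingular convolution power, and have a finite mean. The powers of two such laws agree on $D$ up to an exponentially small relative error if and only if their characteristic functions coincide near the origin. For nondecreasing $\omega$, the class of such laws with tails $O(e^{-\omega(r)})$ is identifiable from the window if and only if $\int_1^\infty \omega(r)r^{-2}dr=\infty$. The same threshold, imposed on the Lévy measure, holds for nonmonotone Lévy processes with a Lévy density and a finite mean. The counterexamples are compound Poisson processes with smooth positive Lévy densities.

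*AMS subject classifications:* Primary 62G05, 60G50; secondary 60G51, 60E10.

*Keywords and phrases:* Lévy processes, random walks, identifiability, convolution powers, quasi-analyticity.

## 1. Introduction

### 1.1. Motivation and Earlier Work

A Lévy model for log prices is specified by a drift, a Gaussian variance $\sigma^2$ and a Lévy measure $\nu$, usually assumed to have a density $s$. Figueroa-López [3] estimates $s$ on a window $D=[a,b]$ from realized $\varphi$-variations, that is, from sums of $\varphi$ over the increments of the process, with $\varphi$ supported in $D$. As the mesh vanishes, these statistics recover $\nu$ on $D$.

At a positive mesh they are biased. The first correction, given in Lemma 2.2 of [3], contains a convolution of $\nu$ with itself, since two jumps with sizes outside $D$ can add up to an increment inside $D$. In [3] the bias is controlled by sampling fast enough. However, the bias also carries information about the part of the model that the window was not meant to see. We determine how much.

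The closest earlier results concern half-lines. Chaumont and Doney [1] conjectured that a law charging $(0,\infty)$ is determined by the restrictions of its convolution powers to the positive half-line. They proved this in several cases, some involving exponential moments. Kwaśnicki [8] proved the conjecture in full; his paper also discusses earlier work of Ostrovskiĭ and Ulanovskiĭ. His proof uses the fact that a measure vanishing on a half-line has a Fourier transform that is holomorphic in a half-plane. Vanishing on a bounded interval gives no such extension.

In another direction, Zhou [17] and Larsen [9] recover certain symmetric or finitely supported walks on $\mathbb Z$ from their return probabilities. We know of no published treatment of bounded windows for general nonlattice walks.

### 1.2. The Statistical Problem

Fix a step $\Delta>0$ and a window $D=[a,b]$ with $-\infty<a<b<\infty$. The window may or may not contain the origin. From the observations $X_\Delta,X_{2\Delta},\dots$ up to time $T$, one can form the statistic of [3] at each lag $n$:

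$$
\hat\beta_n(\varphi):=\frac1{Nn\Delta}\sum_{i=1}^N\varphi\big(X_{in\Delta}-X_{(i-1)n\Delta}\big),\qquad N:=\lfloor T/(n\Delta)\rfloor. \tag{1.1}
$$

Let $\mu$ be the law of $X_\Delta$, and write $\mu^n$ for its $n$-fold convolution. As $T\to\infty$, $n\Delta\,\hat\beta_n(\varphi)\to\mu^n(\varphi)$ almost surely. Test functions supported in $D$ therefore give access to the sequence $(\mu^n|_D)_{n\ge1}$, which we call the *trace* of $\mu$ on $D$. The problem is whether the trace determines $\mu$. We shall not require $\mu$ to be infinitely divisible.

A law is *spread out* if one of its powers has a nonzero absolutely continuous part. We call it *admissible* if, in addition, it charges both $(0,\infty)$ and $(-\infty,0)$. The law of $X_\Delta$ is admissible whenever $X$ has a nonzero Lévy density and is *nonmonotone*, meaning that neither $X$ nor $-X$ is a subordinator (see Section 24 of [13]).

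Neither requirement can simply be dropped. A lattice walk may never visit $D$, and the large jumps of a subordinator can be rearranged without changing its trace.

### 1.3. An Overview of the Results

For laws $\mu_1,\mu_2$, we write $f_j$ for the characteristic function of $\mu_j$, and $M_j(t):=\int e^{tx}\mu_j(dx)\in(0,\infty]$. The total variation norm is $\|\cdot\|$. The first result does not require the traces to agree exactly.

**Theorem 1.1.** *Let $\mu_1$ be admissible and $\mu_2$ spread out, both with finite mean. The following are equivalent:*

*(a) $|\mu_1^n-\mu_2^n|(D)=O\big(q^n\mu_1^n(D)\big)$ as $n\to\infty$, for some $q<1$;*

*(b) $f_1=f_2$ in a neighborhood of the origin;*

*(c) $\|\mu_1^n-\mu_2^n\|=O(q^n)$ for some $q<1$.*

Thus exponential merging on one interval forces exponential merging on the whole line, even when the walks drift away from that interval.

Let $\omega:[0,\infty)\to[0,\infty)$ be nondecreasing. We consider two classes:

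- $\mathcal P_\omega$ consists of the admissible laws with finite mean such that $\mu(|x|>r)=O(e^{-\omega(r)})$ as $r\to\infty$.
- $\mathcal L_\omega$ consists of the nonmonotone Lévy processes with finite mean and a nonzero Lévy density such that $\nu(|x|>r)=O(e^{-\omega(r)})$ as $r\to\infty$.

**Theorem 1.2.** *(i) Suppose that*

$$
\int_1^\infty\frac{\omega(r)}{r^2}\,dr=\infty. \tag{1.2}
$$

*Then two members of $\mathcal P_\omega$, or of $\mathcal L_\omega$, with the same trace on $D$ have the same law. Condition (a) of Theorem 1.1 suffices in place of equality of the traces.*

*(ii) Suppose that (1.2) fails. Then $\mathcal L_\omega$ contains two compound Poisson processes with distinct, positive, $C^\infty$ Lévy densities whose laws agree on $D$ at every time $t>0$. Their jump distributions are distinct members of $\mathcal P_\omega$ with the same trace on $D$.*

For example, tails of order $e^{-r/\log r}$ give an identifiable class, while tails of order $e^{-r/\log^2r}$ do not. Part (ii) also shows that the theorem of [8], which needs no tail condition, fails for bounded windows however large.

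For many laws, nothing has to be assumed about the competitor.

**Theorem 1.3.** *Let $\mu_1$ be admissible. Suppose that either*

*(i) $M_1(t)<1$ for some $t$, or*

*(ii) $\mu_1$ has mean zero and moments of all orders, and is determined by its moments.*

*Then the only probability law $\mu_2$ satisfying condition (a) of Theorem 1.1 is $\mu_1$. In particular, this holds if $M_1$ is finite near the origin.*

### 1.4. Outline

Section 2 shows that the trace determines an exponential tilt, which reduces the problem to a normalized case. Section 3 extends the agreement of the two walks from $D$ to intervals of length proportional to $n$. Theorems 1.1 and 1.3 are proved in Section 4, and Theorem 1.2 in Section 5. Section 6 returns to the variance Gamma model and to estimation. Three longer proofs are given in Appendix A.

Throughout, $C$ and $c$ are positive constants, independent of $n$ and $k$, that may change from line to line. A sequence is *exponentially small* if it is $O(e^{-cn})$. The walk with step law $\mu_j$ is denoted by $S^{(j)}$.

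## 2. First Properties of the Trace

If $\mu$ is spread out, the singular part of $\mu^n$ has exponentially small mass. Moreover, its characteristic function satisfies

$$
\sup_{|u|\ge\delta}|f(u)|<1\qquad\text{for every }\delta>0. \tag{2.1}
$$

If $\mu$ is admissible, its moment generating function $M$ is lower semicontinuous, is strictly convex on its domain, and tends to infinity at $\pm\infty$. It therefore has a unique minimizer $\theta$. Put

$$
\rho:=M(\theta),\qquad \tilde\mu(dx):=\rho^{-1}e^{\theta x}\mu(dx),
$$

so that

$$
\mu^n(dx)=\rho^ne^{-\theta x}\tilde\mu^n(dx). \tag{2.2}
$$

An admissible law is *balanced* if $\theta=0$, or equivalently $M\ge1$. The law $\tilde\mu$ is always balanced. A balanced law can have a nonzero mean if the opposite tail has no exponential moment.

The next lemma is a ratio limit theorem of the type due to Stone [14]. A short proof is given in Appendix A.

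**Lemma 2.1.** *Let $\mu$ be balanced, let $B$ be a bounded interval with nonempty interior, and let $y\in\mathbb R$. Then*

$$
\mu^n(B)=e^{-o(n)},\qquad \frac{\mu^n(B+y)}{\mu^n(B)}\to1,\qquad \mu^n(B)\to0.
$$

**Proposition 2.2.** *Let $\mu_1$ be admissible, and let $\mu_2$ be any probability law satisfying condition (a) of Theorem 1.1. Then $\mu_2$ is admissible, the two laws have the same $\rho$ and $\theta$, and $|\tilde\mu_1^n-\tilde\mu_2^n|(D)$ is exponentially small. If $\theta\ne0$, both tilted laws have finite mean.*

*Proof.* By (2.2) and Lemma 2.1, $\mu_1^n(B)=\rho_1^ne^{o(n)}$ for every nondegenerate interval $B\subset D$. Hence

$$
\mu_2^n(B)/\mu_1^n(B)\to1. \tag{2.3}
$$

The absolutely continuous part of $\mu_1^n$ also has mass $\rho_1^ne^{o(n)}$ on $D$. This eventually exceeds $|\mu_1^n-\mu_2^n|(D)$, so $\mu_2$ is spread out.

Suppose that $\mu_2$ is carried by $[0,\infty)$ or by $(-\infty,0]$. Then $\inf M_2=\mu_2(\{0\})=:p$. Since $\mu_2^n(D)\le C_tM_2(t)^n$ for each $t$, (2.3) gives $\rho_1\le p$. Also $\mu_2^{n+1}(D)\ge p\,\mu_2^n(D)$. Thus $\rho_1^{-n}\mu_2^n(D)$ is nondecreasing and eventually positive. But it tends to zero by (2.2), (2.3) and Lemma 2.1. So $\mu_2$ is admissible.

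Taking $n$th roots in (2.3) now gives $\rho_1=\rho_2$. Let $y=(b-a)/2$ and $B=[a,a+\varepsilon]$, with $\varepsilon<y$. All limit points of $\log\{\mu_j^n(B+y)/\mu_j^n(B)\}$ lie within $|\theta_j|\varepsilon$ of $-\theta_jy$. Using (2.3) and letting $\varepsilon\to0$, we get $\theta_1=\theta_2$. The bound for the tilted laws follows from (2.2).

Finally, suppose that $\theta>0$, and let $Y$ have law $\tilde\mu_j$. Then $\mathbb Ee^{-\theta Y}<\infty$, so $\mathbb EY^-<\infty$. For $-\theta\le t<0$ we have $\mathbb E(e^{tY}-1)/t\le0$. Monotone convergence as $t\uparrow0$ gives $\mathbb EY\le0$, so $Y$ is integrable. The case $\theta<0$ is symmetric. ∎

We shall also use two elementary facts; compare Lemmas 2.1 and 2.2 of [1].

**(F1)** If $|f_1^n-f_2^n|\le Cq^n$ near the origin, with $q<1$, then $f_1=f_2$ near the origin. Indeed, where $|f_1|>q$ we have $(f_2/f_1)^n\to1$.

**(F2)** If $f_1=f_2$ on an interval and $M_1(t)+M_2(t)<\infty$ for some $t\neq0$, then $\mu_1=\mu_2$. Indeed, $f_1-f_2$ is holomorphic in a strip, continuous on its closure, and zero on a boundary interval.

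## 3. Enlarging the Window

In this section $\mu_1$ and $\mu_2$ are spread out, and

$$
|\mu_1^n-\mu_2^n|(D)\le Ce^{-cn}. \tag{3.1}
$$

Fix $\delta\in(0,1]$ and define

$$
A_n(x):=\int_{-\delta}^{\delta}e^{-iux}(f_1^n-f_2^n)(u)\,du,\qquad d_{k,n}:=\int_{-\delta}^{\delta}u^k(f_1^n-f_2^n)(u)\,du.
$$

The function $A_n$ is entire, $|A_n(x)|\le4e^{|x|}$, and $A_n(x)=\sum_k(-ix)^kd_{k,n}/k!$.

Write $\hat\varphi(u)=\int e^{-iux}\varphi(x)dx$. For $\varphi\in C_c^\infty(\mathbb R)$, Fourier inversion and (2.1) give

$$
2\pi\int\varphi\,d(\mu_1^n-\mu_2^n)=\int\varphi(x)A_n(x)\,dx+O\big(e^{-cn}\|\hat\varphi\|_1\big). \tag{3.2}
$$

Let $\xi$ be independent of the walks, with a $C^\infty$ density $\varphi_0$ supported in $[-1,1]$. By (3.2), the densities $p_{j,n}$ of $S_n^{(j)}+\xi$ satisfy

$$
|p_{1,n}(x)-p_{2,n}(x)|\le\sup_{y\in[x-1,x+1]}|A_n(y)|+Ce^{-cn}. \tag{3.3}
$$

**Lemma 3.1.** *Under (3.1), $|A_n(x)|\le Ce^{-cn}$ for all complex $x$ with $|x|\le n^{2/3}$. In particular, $|d_{k,n}|\le Ck!\,e^{-cn}$.*

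*Proof.* Let $J$ be the middle third of $D$. For $x\in J$ and small $\varepsilon$, apply (3.2) to $\varepsilon^{-1}\varphi_0((\cdot-x)/\varepsilon)$. The $A_n$ are uniformly Lipschitz on $\mathbb R$, so

$$
|A_n(x)|\le C(\varepsilon+\varepsilon^{-1}e^{-cn}).
$$

Optimizing over $\varepsilon$ shows that $\log|A_n|\le-cn$ on $J$ for large $n$.

Let $\Phi$ be the Green function of $\mathbb C\setminus J$ with pole at infinity, so that $\Phi(x)=\log|x|+O(1)$ for large $|x|$. Put $\tau_n=\frac56\log n$. On the ellipse $\{\Phi=\tau_n\}$ we have $\log|A_n|\le Cn^{5/6}$. Inside it, the maximum principle gives

$$
\log|A_n(x)|\le-cn\big(1-\Phi(x)/\tau_n\big)+Cn^{5/6}.
$$

For $|x|\le n^{2/3}$ we have $\Phi(x)/\tau_n\le4/5+o(1)$, which proves the first claim. The second follows from Cauchy's estimate on the unit disc. ∎

We need to reach distances of order $n$, where the law of large numbers can be used. This requires replacing $k!$ by a geometric factor.

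**Proposition 3.2.** *Suppose that (3.1) holds and both laws have finite mean. Then there is $W<\infty$ such that*

$$
|d_{k,n}|\le CW^ke^{-cn},\qquad k\ge0,\ n\ge1. \tag{3.4}
$$

The proof is in Appendix A. It carries a finite rank condition on Cauchy integrals across finitely many arcs. This device comes from the theory of boundaries of analytic varieties, developed by Wermer [16] and by Harvey and Lawson [6]. Note that, by (2.1), the validity of (3.4) does not depend on $\delta\in(0,1]$.

**Corollary 3.3.** *Suppose that (3.4) holds. Then, for some $c>0$,*

$$
\big|\mathbb P(S_n^{(1)}+\xi\in B)-\mathbb P(S_n^{(2)}+\xi\in B)\big|\le Ce^{-cn} \tag{3.5}
$$

*for all Borel sets $B\subset[-cn,cn]$. Moreover, (3.4) remains valid when both step laws are translated by the same sufficiently small $v$.*

*Proof.* The power series gives $|A_n(x)|\le Ce^{W|x|-cn}$. Thus (3.5) follows from (3.3) after decreasing $c$. Translation replaces $d_{k,n}$ by $\sum_l(inv)^ld_{k+l,n}/l!$, whose modulus is at most $CW^ke^{(W|v|-c)n}$. ∎

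## 4. Recovering the Characteristic Function Near the Origin

Let $m_j$ be the mean of $\mu_j$. We treat means of equal sign by function theory, and exclude means of opposite sign by a probabilistic argument. Zero means are then handled by translation.

**Proposition 4.1.** *Let $\mu_1,\mu_2$ be spread out, with finite means such that $m_1m_2>0$, and suppose that (3.4) holds. Then either $f_1=f_2$ near the origin, or $\mu_1^n(\varphi)$ is exponentially small for every $\varphi\in C_c^\infty(\mathbb R)$.*

The proof is in Appendix A. One of its steps recovers two functions from the differences of their powers. That idea appears in the half-line problem, in Ulanovskiĭ [15] and in Section 3 of [8]. Here it is applied to the local inverses of $f_1$ and $f_2$.

**Lemma 4.2.** *Let $\mu_1,\mu_2$ be balanced laws with finite means that satisfy (3.5). Then $m_1=m_2=0$ or $m_1m_2>0$.*

*Proof.* If one mean vanishes, (3.5) and the law of large numbers show that the other does too. By symmetry, it remains to exclude $m_1>0>m_2$. We shall show that, by alternating between the two walks, a fixed positive mass stays in the range of (3.5) forever.

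Decrease $c$ in (3.5) so that $c<m_1$, and keep it fixed. Put $\eta=c^2/(20m_1)$ and

$$
k=\Big\lceil\frac{cn}{4m_1}\Big\rceil,\qquad l=\Big\lceil\frac{cn}{4|m_2|}\Big\rceil,\qquad \bar n=n+k+l.
$$

Consider the intervals

$$
B_0=[-cn/2,cn/2],\quad B_1=B_0+km_1+[-\eta n,\eta n],\quad B_2=B_1+lm_2+[-\eta n,\eta n].
$$

For large $n$ we have $B_1\subset[-cn,cn]$ and $B_2\subset[-c\bar n/2,c\bar n/2]$. Define

$$
a_n=\mathbb P(S_n^{(1)}+\xi\in B_0),\qquad
\pi_n=\mathbb P\big(|S_k^{(1)}-km_1|\le\eta n\big)\,\mathbb P\big(|S_l^{(2)}-lm_2|\le\eta n\big).
$$

Run the first walk from time $n$ to $n+k$, and apply (3.5) to $B_1$. Then run the second walk until time $\bar n$, and apply (3.5) to $B_2$. This gives

$$
a_{\bar n}\ge\pi_na_n-2Ce^{-cn}.
$$

Iterate along $n_{i+1}=\bar n_i$. The time blocks involved are disjoint, and $n_{i+1}/n_i$ is bounded. Hence $\prod_i\pi_{n_i}$ is the probability that two independent walks obey the stated bounds on all of these blocks. By the strong law of large numbers, it tends to one as $n_0\to\infty$. For large $n_0$, therefore,

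$$
\inf_ia_{n_i}\ge\tfrac12a_{n_0}-Ce^{-cn_0}>0,
$$

because $a_n=e^{-o(n)}$ by Lemma 2.1. But $a_n\to0$, since $m_1>c/2$. This is a contradiction. ∎

**Proposition 4.3.** *If $\mu_1,\mu_2$ are balanced, have finite means and satisfy (3.1), then $f_1=f_2$ near the origin.*

*Proof.* Proposition 3.2 and Corollary 3.3 give (3.4) and (3.5). If $m_1m_2>0$, Lemma 2.1 excludes the second alternative in Proposition 4.1, and we are done.

By Lemma 4.2, the only other case is $m_1=m_2=0$. Suppose that the conclusion fails, and translate both laws by a small $v\ne0$. The translated laws are admissible, have mean $v$, and satisfy (3.4). By Proposition 4.1 and Lemma 2.1, the translate of $\mu_1$ is not balanced. Thus $e^{tv}M_1(t)<1$ for some $t$, and $tv<0$ because $M_1\ge1$.

Using both signs of $v$, we see that $M_1$ is finite near zero. Hence $\mathbb P(|S_n^{(1)}+\xi|>cn)$ is exponentially small. By (3.5), so is the total variation distance between the laws of $S_n^{(1)}+\xi$ and $S_n^{(2)}+\xi$. The characteristic function of $\xi$ is bounded away from zero near the origin, so (F1) gives $f_1=f_2$ there, a contradiction. ∎

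*Proof of Theorem 1.3.* Apply Proposition 2.2. In case (i), $\theta\ne0$, so the tilted laws satisfy the hypotheses of Proposition 4.3. Both have a finite exponential moment at $-\theta$. By (F2) they are equal, and hence $\mu_1=\mu_2$.

In case (ii), Jensen's inequality gives $\theta=0$. We first show that $\mu_2$ has a finite mean. Chebyshev's inequality for $S^{(1)}$, Lemma 3.1 and (3.3) give $\mathbb P(|S_n^{(2)}|>n^{2/3})\to0$. Let $Y_1,Y_2,\dots$ be independent symmetrized steps of the second walk. By Lévy's inequality,

$$
\mathbb P\Big(\max_{i\le n}|Y_i|>2n^{2/3}\Big)\le2\,\mathbb P\Big(\Big|\sum_{i\le n}Y_i\Big|>2n^{2/3}\Big)\to0.
$$

It follows that $\mathbb P(|Y_1|>r)=O(r^{-3/2})$, so $\mu_2$ has a finite mean. Proposition 4.3 now gives $f_1=f_2$ near zero. The two laws then have the same moments, and are equal.

Finally, if $M_1$ is finite near zero, then (i) holds when $m_1\ne0$, and (ii) holds when $m_1=0$. ∎

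*Proof of Theorem 1.1.* (a)⇒(b). If $\mu_1$ is not balanced, use Theorem 1.3(i). Otherwise use Propositions 2.2 and 4.3.

(c)⇒(b). This is (F1).

(b)⇒(c). Choose $K,K_1\in L^1(\mathbb R)$ whose Fourier transforms are smooth, even, $[0,1]$-valued, compactly supported, and equal to one near zero. We require $f_1=f_2$ on the support of $\hat K$, and $\hat K=1$ on the support of $\hat K_1$. With $\eta_j=\mu_j-\mu_j*K_1$, comparison of Fourier transforms gives

$$
\mu_1^n-\mu_2^n=(\delta_0-K)*(\eta_1^n-\eta_2^n).
$$

It suffices to show that $\eta_j$ has spectral radius less than one in the algebra of finite measures. A character $\chi$ of this algebra either evaluates the Fourier transform at a real point or vanishes on the ideal $L^1$. In the first case, $|\chi(\eta_j)|$ is bounded away from one by (2.1). In the second, $|\chi(\eta_j)|^l=|\chi(\mu_j^l)|$ is at most the singular mass of $\mu_j^l$, which is less than one for some $l$.

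(b) and (c)⇒(a). If $\mu_1$ is balanced, this follows from Lemma 2.1. Otherwise suppose, by symmetry, that $\theta_1>0$. Then $\mathbb P(S_n^{(1)}>0)\le\rho_1^n$, so $\mathbb P(S_n^{(2)}>0)$ is exponentially small by (c).

If $M_2$ were infinite on $(0,\infty)$, the rate function of $\mu_2$ would vanish on $[m_2,\infty)$. This would contradict the lower bound in Cramér's theorem ([2], Theorem 2.2.3). Thus $M_1$ and $M_2$ are finite at a common $t>0$, and (F2) gives $\mu_1=\mu_2$. ∎

## 5. About the Critical Tail

### 5.1. Identifiability

We use a theorem of Levinson ([7], Section VII.A.5). It states that a finite complex measure $\eta$ is zero if its Fourier transform vanishes on an interval and $|\eta|((r,\infty))=O(e^{-\omega(r)})$ for some $\omega$ satisfying (1.2).

*Proof of Theorem 1.2(i).* Theorem 1.1 gives $f_1=f_2$ near zero. For $\mathcal P_\omega$, apply Levinson's theorem to $\mu_1-\mu_2$.

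For $\mathcal L_\omega$, write $f_j=e^{\Delta\psi_j}$, where $\psi_j$ is the Lévy–Khinchin exponent. Then $\psi_1=\psi_2$ on some interval $(-2h,2h)$. We have

$$
\psi_j(u)-\frac1{2h}\int_{-h}^h\psi_j(u+v)\,dv=\int e^{iux}\lambda_j(dx),
$$

where $\lambda_j$ is the finite measure

$$
\lambda_j(dx)=\frac{\sigma_j^2h^2}6\,\delta_0(dx)+\Big(1-\frac{\sin hx}{hx}\Big)\nu_j(dx).
$$

Levinson's theorem gives $\lambda_1=\lambda_2$. Hence the Gaussian variances and the Lévy measures coincide. So do the drifts, because $\psi_1=\psi_2$ near zero. ∎

**Remark 5.1.** The proof uses the tail bound on one side only, provided it is the same side for both laws.

### 5.2. Two Models With the Same Trace

*Proof of Theorem 1.2(ii).* Choose $B$ with $D\subset[-B,B]$, and put $\alpha=\pi/(10B)$. Let $\mathcal K_j$ be the class of functions bounded by a multiple of $(1+|x|)^{-3}e^{-\omega(j|x|)}$. Splitting a convolution integral according to which argument has modulus at least $|x|/2$ shows that $\mathcal K_{2j}*\mathcal K_{2j}\subset\mathcal K_j$.

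(i) We begin with the classical product construction of a rapidly decreasing band-limited function. Let $\Omega(r)=\omega(8r)+3\log(1+r)$, and set

$$
\kappa(x)=\prod_{j\ge j_0}\Big(\frac{\sin t_jx}{t_jx}\Big)^{2N_j},\qquad t_j=e2^{-j},\quad N_j=\lceil\Omega(2^{j+1})\rceil.
$$

Since (1.2) fails, we can choose $j_0$ so that $\sum_{j\ge j_0}2N_jt_j<\alpha$. Then $\kappa$ is the characteristic function of a symmetric law on $[-\alpha,\alpha]$. It is nonnegative, and positive almost everywhere. For $2^j\le|x|\le2^{j+1}$, its $j$th factor is at most $e^{-\Omega(|x|)}$. Thus $\kappa\in\mathcal K_8$.

Put $h(x)=\kappa(x)\sin(2\alpha x)/(\pi x)$. Then $h\in\mathcal K_8$, $\hat h=1$ on $[-\alpha,\alpha]$, and $\hat h=0$ outside $[-3\alpha,3\alpha]$.

(ii) Let $p$ be a nonzero real $C^\infty$ function of period $4B$ that has mean zero and vanishes on $[-B,B]$. Its frequencies are nonzero multiples of $5\alpha$. Hence the Fourier transform of $g:=p\kappa$ vanishes on $[-4\alpha,4\alpha]$. Define

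$$
g_1=g\mathbf 1_{(0,\infty)},\qquad g_2=-g\mathbf 1_{(-\infty,0)},\qquad \eta_j=g_j-h*g_j.
$$

These functions are smooth, and $\eta_j\in\mathcal K_4$. We have $\hat g_1=\hat g_2$ on $[-4\alpha,4\alpha]$, and $\hat\eta_j=0$ on $[-\alpha,\alpha]$.

(iii) We now add a common positive part whose spectrum lies in $[-\alpha,\alpha]$. Let

$$
w(x)=\sup_{|y|\le1}(|\eta_1|+|\eta_2|)(x+y),\qquad s_0=\frac{2\,\kappa*w}{\int_{-1}^1\kappa},\qquad s_j=s_0+\eta_j.
$$

Then $w\in\mathcal K_2$ and $s_0\in\mathcal K_1$. Also $s_0>0$ and $s_0\ge2(|\eta_1|+|\eta_2|)$. Thus $s_1$ and $s_2$ are positive smooth members of $\mathcal K_1$. They have the same integral $\lambda$, because $\hat\eta_j(0)=0$.

Since $\hat s_0\hat\eta_j=0$, for every $n\ge1$ we have

$$
\hat s_1^{\,n}-\hat s_2^{\,n}=(1-\hat h)^n(\hat g_1^{\,n}-\hat g_2^{\,n})=\hat g_1^{\,n}-\hat g_2^{\,n}.
$$

The last equality holds because $\hat g_1=\hat g_2$ wherever $\hat h\ne0$. Therefore

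$$
s_1^{*n}-s_2^{*n}=g_1^{*n}-g_2^{*n}.
$$

The right side vanishes on $[-nB,nB]$, while $s_1-s_2=g\not\equiv0$. So the probability densities $s_j/\lambda$ have the required properties.

At time $t$, the compound Poisson process with Lévy density $s_j$ has law

$$
e^{-\lambda t}\Big(\delta_0(dx)+\sum_{n\ge1}\frac{t^n}{n!}s_j^{*n}(x)\,dx\Big).
$$

These two laws agree on $[-B,B]$ for every $t$. ∎

## 6. An Example and Some Statistical Consequences

### 6.1. Variance Gamma and Compound Poisson Models

The variance Gamma process studied in Section 6 of [3] has Lévy density proportional to $|x|^{-1}e^{-|x|/\beta^\pm}$ on the two half-lines. When $\beta^+,\beta^->0$, Theorem 1.3 applies. For any step $\Delta$ and any window $D$, no other Lévy process has the same trace. The same holds for every compound Poisson process whose Lévy density charges both half-lines and has exponentially decaying tails, however irregular that density is.

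In these models, a change in the intensity of large negative jumps alters the limits of the statistics (1.1), at infinitely many lags, even on a narrow window of positive returns.

Finitely many lags do not suffice in general. Take a compound Poisson process with exponential positive jumps, and add the drift $-1$. Up to time $t_0$, its laws on $D$ are unaffected by rearranging the Lévy measure on $(|b|+t_0,\infty)$. Theorem 1.3 nevertheless shows that the full trace determines this process.

### 6.2. Consistent Estimation Outside the Window

Let $(\varphi_i)$ be dense in the unit ball of the space of continuous functions vanishing outside $D$. Set $\hat\beta_n=0$ when $n\Delta>T$.

**Corollary 6.1.** *Assume (1.2). Let $\Theta\subset\mathcal P_\omega$ be weakly compact and contain the law $\mu_0$ of $X_\Delta$. Let $\hat\mu_T$ minimize*

$$
\sum_{n,i\ge1}2^{-n-i}\big|n\Delta\,\hat\beta_n(\varphi_i)-\mu^n(\varphi_i)\big|
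$$

*over $\mu\in\Theta$. Then, almost surely, $\hat\mu_T\to\mu_0$ weakly as $T\to\infty$, with $\Delta$ fixed.*

*Proof.* By the strong law and dominated convergence, the criterion converges almost surely, uniformly on $\Theta$, to $\sum_{n,i}2^{-n-i}|\mu_0^n(\varphi_i)-\mu^n(\varphi_i)|$. This limit is weakly continuous in $\mu$. By Theorem 1.2, applied to a window inside $(a,b)$, it vanishes only at $\mu_0$. Compactness completes the proof. ∎

**Remark 6.2.** We claim no rate of convergence for $\hat\mu_T$. We also do not know whether Theorem 1.1 holds without the assumption of finite means. Our proof needs the characteristic functions of the tilted laws to be continuously differentiable.

## Appendix A: Technical Proofs

We use four classical facts.

**(P)** The Cauchy integral $\frac1{2\pi i}\int_\gamma h(\zeta)(\zeta-z)^{-1}d\zeta$ of a Lipschitz function on a simple regular $C^1$ arc extends continuously to the arc from each side, away from the endpoints. The left limit minus the right limit is $h$. On compact sets avoiding the endpoints, the integral and its limits are bounded by a constant times $\|h\|_\infty+\operatorname{Lip}(h)$ (Plemelj–Privalov; [11], Chapter 2).

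**(R)** Let a function be holomorphic in a Jordan domain with rectifiable boundary and continuous on its closure. If it vanishes on a boundary set of positive length, it vanishes identically (F. and M. Riesz; [5], Chapter X).

**(L)** Let a bounded holomorphic function on a Jordan domain be continuous on the closure except at one boundary point. If it has limits along both boundary arcs at that point, the limits agree, and the function tends to that value from within the domain (Lindelöf; [12], Chapter III).

**(K)** An infinite Hankel matrix of finite rank $d\ge1$ has a nonzero leading $d\times d$ minor (Kronecker; [4], Chapter XV, §10).

### Proof of Lemma 2.1

(i) We claim that, for each $y\in\mathbb R$ and $\varepsilon>0$, uniformly over Borel sets $B$,

$$
\mu^n(B+y)\le(1+\varepsilon)\mu^n(B)+Ce^{-cn}. \tag{A.1}
$$

By iteration, it suffices to treat small $y$. We extract a Bernoulli part from the walk, as in [10].

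Some power $\mu^l$ dominates a positive multiple of Lebesgue measure on an interval. For small $y$, it therefore dominates $p\,\lambda*(\delta_0+\delta_y)/2$, for some probability law $\lambda$ and some $p>0$. So $S_n$ has the law of $V+yK$, where $N$ is binomial with parameters $(\lfloor n/l\rfloor,p)$ and, given $(V,N)$, $K$ is binomial with parameters $(N,1/2)$.

If $k\ge(N+1)/(2+\varepsilon)$, then $\binom Nk\le(1+\varepsilon)\binom N{k-1}$. The event $\{K<(N+1)/(2+\varepsilon)\}$ has exponentially small probability. Summing over $k$ gives (A.1).

(ii) Since $\inf M=1$, the rate function of $\mu$ vanishes at zero. Cramér's theorem on $\mathbb R$ needs no moment condition ([2], Theorem 2.2.3). It gives $\mathbb P(|S_n|<\varepsilon n)=e^{-o(n)}$ for every $\varepsilon>0$.

Choose $0<\ell<L$ and $p>0$ such that $\mu([\ell,L])\ge p$ and $\mu([-L,-\ell])\ge p$. From any point of $(-\varepsilon n,\varepsilon n)$, a sequence of $j=\lceil\varepsilon n/\ell\rceil$ steps with sizes in $[\ell,L]$, each directed toward the origin, ends in $[-L,L]$. Thus, for $\varepsilon<\ell$ and large $n$,

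$$
\mathbb P(|S_n|\le L)\ge p^j\,\mathbb P(|S_{n-j}|<\varepsilon n).
$$

Letting $\varepsilon\to0$ gives $\mu^n([-L,L])=e^{-o(n)}$.

Cover $[-L,L]$ by finitely many translates of $B$. Then (A.1) yields the first assertion. The second follows from the first and from (A.1), applied to $y$ and $-y$. The third follows because arbitrarily many disjoint translates of $B$ have asymptotically equal masses. ∎

### Proof of Proposition 3.2

(i) The functions $f_j$ are $C^1$. Choose $\delta$ so small that $\operatorname{Re}f_j>0$ on $[-\delta,\delta]$. Off the curves $f_j([-\delta,\delta])$, define

$$
F_{k,j}(z)=\frac1{2\pi i}\int_{-\delta}^\delta\frac{u^kf_j'(u)}{f_j(u)-z}\,du,\qquad F_k=F_{k,1}-F_{k,2}. \tag{A.2}
$$

For $|z|>1$, expansion of the kernel and integration by parts show that $F_k=H_k$, where

$$
H_k(z):=-\frac1{2\pi i}\sum_{n\ge1}\frac{e_{k,n}}{nz^n},\qquad
e_{k,n}:=\big[u^k(f_1^n-f_2^n)\big]_{-\delta}^{\delta}-k\,d_{k-1,n}. \tag{A.3}
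$$

The last term is absent when $k=0$. By Lemma 3.1, there is $q<1$, independent of $k$, such that every $H_k$ is holomorphic in $|z|>q$. We may assume that $|f_j(\pm\delta)|<q$.

Put $G_k=F_k-H_k$. Both curves lie in the right half of the closed unit disc. By analytic continuation, $G_k=0$ on $\{|z|>q,\ \operatorname{Re}z<0\}$.

(ii) By Sard's theorem, the critical values of $|f_1|$ and $|f_2|$ form a compact null set. Choose a nondegenerate interval $[r_1,r_2]\subset(q,1)$ avoiding this set. Its preimage under each $|f_j|$ is a finite union of intervals, each mapped diffeomorphically onto $[r_1,r_2]$.

In the annulus $r_1<|z|<r_2$, the curves therefore consist of finitely many arcs $r\mapsto re^{i\vartheta_l(r)}$, with $\vartheta_l\in C^1$. Two of the functions $\vartheta_l$ either coincide or differ throughout some subinterval. After shrinking $[r_1,r_2]$ finitely many times, any two arcs are identical or disjoint. They then divide the annulus into finitely many sectors.

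On the $l$th arc, the parameter $u$ is a Lipschitz function $u_l(z)$. By (P), each $G_k$ has continuous one-sided limits on the arcs. Its jump is a finite sum $\sum_l\pm u_l(z)^k$, with signs independent of $k$.

(iii) Consider the Hankel matrix $\mathbf G(z)=(G_{i+j}(z))_{i,j\ge0}$. It is zero in the sector that meets the negative real axis. Its jump across an arc is a finite sum of matrices $\pm(u_l^{i+j})_{i,j}$, each of rank one.

Suppose that $\mathbf G$ has bounded rank in one sector. Then its boundary values from the next sector also have bounded rank. All minors of some fixed order vanish on the common arc, and by (R) they vanish throughout the next sector. By induction, $\mathbf G$ has bounded rank in every sector.

(iv) Fix a sector where $\mathbf G\not\equiv0$. Let $d$ be the maximal rank there, and let $P(z)$ be the leading $d\times d$ minor. By (K), $P\not\equiv0$.

At a point of the sector, or of its two bounding arcs, where $P\ne0$, the first $d$ columns span all the columns. Hence

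$$
G_{k+d}(z)=\sum_{i=0}^{d-1}c_i(z)G_{k+i}(z),\qquad k\ge0. \tag{A.4}
$$

By Cramer's rule, the $c_i$ are continuous where $P\neq0$.

The zeros of $P$ are countable inside the sector, and have length zero on its bounding arcs by (R). We can thus choose $r\in(r_1,r_2)$ so that the circle $|z|=r$ avoids these zeros in every such sector.

On this circle, the coefficients and initial values in (A.4) are bounded. So $|G_k|\le CW^k$ there, for some $W$. By (P), $F_k$ obeys a bound of the same form, and therefore so does $H_k$. Cauchy's estimate in (A.3) gives

$$
|e_{k,n}|\le CW^knr^n.
$$

The boundary term in $e_{k+1,n}$ is at most $4q^n$ in modulus, and (3.4) follows. ∎

### Proof of Proposition 4.1

(i) By reflection, assume that $m_1,m_2>0$. Choose $\delta$ so that $\operatorname{Re}f_j>0$ and $(\operatorname{Im}f_j)'>0$ on $[-\delta,\delta]$.

Write $z=x+iy$. The curve $\gamma_j=f_j([-\delta,\delta])$ is an upward oriented $C^1$ graph $x=x_j(y)$, with $x_j(0)=1$ and $x_j'(0)=0$. Let $u_j:\gamma_j\to[-\delta,\delta]$ be the inverse of $f_j$. Then $u_j(x_j(y)+iy)\sim y/m_j$ as $y\to0$.

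We keep the notation (A.2)–(A.3). By (3.4), there are $q<1$ and $W\ge1$ such that $H_k$ is holomorphic and bounded by $CW^k$ in $|z|>q$. We work in a rectangle

$$
Q=\{|x-1|\le\varepsilon,\ |y|\le y_0\},\qquad \varepsilon<1-q.
$$

Here $y_0<\min_j\operatorname{Im}f_j(\delta)$ is so small that $|x_j(y)-1|<\varepsilon/2$ for $|y|\le y_0$.

Let $L_{k,j}$ and $R_{k,j}$ be the continuous extensions of $F_{k,j}$ to the closed parts of $Q$ lying left and right of $\gamma_j$. By (P) and analytic continuation from $|z|>1$,

$$
L_{k,j}-R_{k,j}=u_j^k\ \text{ on }\gamma_j,\qquad
R_{k,1}-R_{k,2}=H_k\ \text{ on }\{x\ge\max(x_1,x_2)\}. \tag{A.5}
$$

(ii) We first extend the $u_j$ to the region between the curves. On $N_1=\{x_2(y)\le x\le x_1(y)\}$, put

$$
P_k=L_{k,1}-R_{k,2}-H_k.
$$

By (A.5), $P_k=u_1^k$ on $N_1\cap\gamma_1$. Applying (R) in each component of the interior of $N_1$ shows that $P_k=P_1^k$ on $N_1$.

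Let $x_*=\min(x_1,x_2)$, and let $\gamma$ be its graph. Set $U_1=P_1$ on $N_1$ and $U_1=u_1$ on $\gamma_1$. This defines a continuous function on $\{x_*\le x\le x_1\}$, holomorphic in the interior.

In the same way, the functions $L_{k,2}-R_{k,1}+H_k$ on $\{x_1\le x\le x_2\}$ are the powers of a single function. This gives a continuous extension $U_2$ of $u_2$ to $\{x_*\le x\le x_2\}$, holomorphic in the interior.

Let $O$ be the interior of the part of $Q$ left of $\gamma$. On $\overline O$ put $G_k=L_{k,1}-L_{k,2}-H_k$. Checking the cases $x_1\le x_2$ and $x_2\le x_1$ with (A.5), we obtain

$$
G_k=U_1^k-U_2^k\qquad\text{on }\gamma. \tag{A.6}
$$

(iii) *Suppose that $G_1\equiv0$.* Then $U_1=U_2$ on $\gamma$. Both are real there, because at each point of $\gamma$ one of them equals $u_1$ or $u_2$.

Consider a component $(y_1,y_2)$ of $\{y\in(0,y_0):x_1(y)\ne x_2(y)\}$. Suppose that $x_1>x_2$ on it; the other case is symmetric. The function $U_1$ is then real on both lateral sides of the region between the curves.

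If $y_2<y_0$, these sides form the whole boundary of the region. The maximum principle makes $U_1$ real, hence constant, which contradicts the injectivity of $u_1$. So $y_2=y_0$.

We next exclude $y_1=0$. In that case, for small $t$, the Jordan domain

$$
V=\{x_2(y)<x<x_1(y),\ 0<y<t\}
$$

lies in the sector $|\arg((z-1)/i)|<\pi/4$. Put $\Gamma(z)=iU_1(z)/(z-1)$. Then $\Gamma=O(|z-1|^{-1})$ in $V$, and $\Gamma$ tends to $1/m_1$ and $1/m_2$ along the two sides.

Apply the maximum principle to $\Gamma(z)\exp(-i\tau/(z-1))$ and let $\tau\downarrow0$. This shows that $\Gamma$ is bounded. By (L), $\Gamma(z)\to1/m_1$ as $z\to1$ in $V$. After decreasing $t$, we thus have $\operatorname{Re}U_1>0$ on $\overline V\setminus\{1\}$.

The set $U_1(V)$ is open, lies in the right half-plane, and accumulates at zero. Its boundary is contained in $U_1(\partial V)$, and hence in $\mathbb R\cup\{|w|\ge\tau_0\}$ for some $\tau_0>0$. Each half-disc $\{|w|<\tau_0,\ \pm\operatorname{Im}w>0\}$ is therefore either contained in $U_1(V)$ or disjoint from it. Neither is contained in it, since both meet the left half-plane. But an open set accumulating at zero must meet one of them. This contradiction shows that $y_1>0$.

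It follows that $x_1=x_2$ on some interval $[0,y_1]$ with $y_1>0$, and $u_1=u_2$ on the corresponding arc. Thus $f_1(u)=f_2(u)$ for small $u\ge0$. Conjugation gives the same for small $u<0$.

(iv) *Suppose that $G_1\not\equiv0$.* By (A.6), the identity

$$
(2G_1)^kG_k=(G_2+G_1^2)^k-(G_2-G_1^2)^k
$$

holds on $\gamma$. By (R), it holds in $O$. At the points of $\overline O$ where $G_1\ne0$, define

$$
U_1=\frac{G_2+G_1^2}{2G_1},\qquad U_2=\frac{G_2-G_1^2}{2G_1}.
$$

These definitions agree with the earlier ones on $\gamma$, and $G_k=U_1^k-U_2^k$. Consequently,

$$
G_1U_1^k=G_{k+1}-U_2G_k.
$$

At each fixed $z\in O$ we have $G_k(z)=O(W^k)$. Taking $k$th roots gives $|U_1(z)|\le W$ whenever $G_1(z)\neq0$. So $U_1$ extends to a bounded holomorphic function on $O$. It is continuous at each point of $\gamma$ where $G_1\ne0$, and hence, by (R), at almost every point of $\gamma$.

Let $\varphi\in C_c^\infty(\mathbb R)$, and let $\Psi$ be an entire primitive of $\hat\varphi$. Consider

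$$
I_n=\int_{\gamma_1\cap\{|y|\le y_0/2\}}\Psi(U_1(z))\,z^{n-1}dz.
$$

We move the contour to the left, keeping its endpoints fixed by adding horizontal segments at heights $\pm y_0/2$. First move it to $\gamma$, using Cauchy's theorem in each component between $\gamma_1$ and $\gamma$. By bounded convergence, the integral along $\gamma$ is the limit of the integrals along $\gamma-\tau$ as $\tau\downarrow0$. Cauchy's theorem in $O$ then moves the contour to the line $x=1-3\varepsilon/4$.

The resulting path is a compact subset of the open unit disc, and $U_1$ is bounded on it. Hence $I_n$ is exponentially small.

Let $[-u_0,u_0]$ be the parameter interval of the original contour. Integration by parts gives

$$
\int_{-u_0}^{u_0}\hat\varphi\,f_1^n\,du=\big[\Psi f_1^n\big]_{-u_0}^{u_0}-nI_n,
$$

which is exponentially small. By (2.1), so is the integral over $|u|>u_0$. Fourier inversion shows that $\mu_1^n(\varphi)$ is exponentially small. ∎
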